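# The Price of Blindness in Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Component Analysis (ICA) recovers $d$ independent sources from $n$ observations of a linear mixture, without knowing their distributions. For sufficiently regular sources, this ignorance is known to cost nothing to first order. We show that for rough sources it costs a power of $n$, and we determine the power.

We consider noiseless square mixtures of sub-Gaussian sources, one of which has exact $L^2$ regularity $s$. It has a bounded density if $0<s<1$, and a fractal law of dimension $1+2s$ if $-1/2<s<0$. For fixed $d$, the minimax error in extracting it is of order $n^{-2/(1+2s)}$ for $s<0$, $n^{-2/(1+4s)}$ for $0<s<1/4$, and $n^{-3/(2+4s)}$ for $s>1/4$. We also find the dependence on $d$, up to constants, when $s\ne1/4$ and $d\le n^{1-\eta}$. For $s>0$, knowing the source law gives $(d/n)^{1/(2s)}$ up to logarithms, and the gap closes when $d$ reaches $n^{1/(1+2s)}$.

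When $n\gtrsim d\log^3n$, a minimum distance estimator attains these rates up to logarithms without knowing $s$. So does a confidence region whose coverage holds for all source laws. A fixed-point iteration, given $s$ and a warm start, removes the logarithms. The lower bounds come from an inequality valid for every class of sources.

# Chapter 1. Introduction

ICA is called *blind* because the source distributions are unknown. In this chapter we make precise the question of how much accuracy is lost for that reason, review what is known, and summarize the answer.

## 1.1 Model Overview

We observe $n$ independent copies of
$$\mathbf Y=\mathbf A\mathbf X,$$
where $\mathbf A$ is an unknown invertible $d\times d$ matrix, $d\ge2$, and $\mathbf X$ has independent coordinates. We single out a source $U=X_1$, with law $F$ and characteristic function $\varphi$.

A candidate unmixing matrix $\mathbf B$ extracts this source if one row of $\mathbf G=\mathbf{BA}$ is nearly proportional to $(1,0,\dots,0)$. The *crosstalk* of row $i$ is
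$$\Big(\sum_{j\ne1}G_{ij}^2\Big)^{1/2}\Big/\,|G_{i1}|,$$
and the loss $\ell(\mathbf B)$ is the smallest crosstalk among the rows. It is unaffected by rescaling or reordering the rows.

To measure the value of knowing $F$, we allow an independent *training sample* $\mathbf Y_1^*,\dots,\mathbf Y_M^*\in\mathbb R^d$, with $M\ge n\ge3$. These vectors are IID, and some unknown linear projection of them has law $F$. They may be clean recordings of the source, or mixtures of the same sources under another matrix. The blind problem is the case $M=n$, obtained by halving the data. An *oracle* who knows $F$ can simulate a training sample of any size.

## 1.2 Basic Assumptions

Fix $s\in(-1/2,1)\setminus\{0\}$ and a constant $L$. Put $s_+=\max(s,0)$ and $D=\min(1,1+2s)$.

**(A1)** The law $F$ belongs to the class $\mathcal F_s(L)$ defined by
$$F([x,x+w])\le L\,w^De^{-x^2/L}\qquad(x\in\mathbb R,\ 0<w\le1),\tag{1}$$
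$$L^{-1}R^{2-2s}\le\mathcal E(R):=\int_{-R}^{R}\omega^2|\varphi(\omega)|^2\,d\omega\le L\,R^{2-2s}\qquad(R\ge1).\tag{2}$$

**(A2)** Every other source has variance at least $1/L$ and satisfies $\mathbb E\exp\{(X_j-\mathbb EX_j)^2/L\}\le2$. These sources may be Gaussian.

For $s>0$, the class consists of bounded densities with exactly $s$ derivatives in the $L^2$ sense, such as Weierstrass-type densities. For $s<0$, it contains Cantor-type laws of dimension $D$ once $L$ is large enough. Nothing is assumed about where the irregularities lie or what shape they have.

Constants $c,C$ may change from line to line. They depend only on $s$, $L$, a level $\alpha\in(0,1)$ and, in Chapter 4, a number $\eta$. They never depend on $d$, $n$, $M$ or $\mathbf A$.

## 1.3 Established Results

**Distance-based estimation.** Basu (2025) minimizes a weighted distance between the joint empirical distribution function and the product of its marginals, in the tradition of Blum, Kiefer, and Rosenblatt (1961). Inverting the corresponding test gives a confidence region; see also Drautzburg and Wright (2023). Basu's analysis is on the root-$n$ scale, and the thesis leaves open how the weights should be chosen for a given dataset.

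**Regular sources.** Amari and Cardoso (1997) and Chen and Bickel (2006) developed the semiparametric theory. Under regularity conditions, the unknown score functions can be estimated without first-order loss. Auddy and Yuan (2023) obtained the minimax rate $\sqrt{d/n}$ under moment and kurtosis conditions.

**Irregular sources.** Faster rates have been studied for special structures, notably bounded support (Pham, 2000) and heavy tails (Shereshevski, Yeredor, & Messer, 2001).

**Location and regression.** The closest work concerns these simpler models. Compton and Valiant (2025) showed that the two-point testing rate is nearly attainable for mixtures of symmetric log-concave laws with a common center, but not for all symmetric unimodal laws. Related positive results are due to Gupta, Lee, and Price (2023), Wang and Gao (2026), and Compton and Schramm (2026). We know of no earlier determination of the minimax rate for the classes $\mathcal F_s(L)$.

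## 1.4 Proposed Approach

We keep Basu's comparison of a joint law with a product law, but learn the weights from the data. They are kernel density estimates with very small bandwidths, often much smaller than the typical gap between observations. They need no shape assumption, because $U-U'$, with $U'$ an independent copy of $U$, has the nonnegative Fourier transform $|\varphi|^2$.

For $0<\varepsilon\le1$, define
$$r(\varepsilon,M)=\begin{cases}(\varepsilon/M)^{1/(1+2s)},&-1/2<s<0,\\ \varepsilon^{1/(2s)}\vee(\varepsilon/M)^{1/(1+4s)},&0<s\le1/4,\\ \varepsilon^{1/(2s)}\vee\varepsilon^{1/2}M^{-(1-s)/(1+2s)},&1/4\le s<1.\end{cases}$$
Under (A1) and (A2), we prove three statements.

1. If $n\ge Cd\log^3M$, a confidence region that is valid for all source laws contains, with high probability, only matrices with loss $O(r(d\log^3M/n,M))$ (Theorem 2.4.1).
2. If $L$ is large enough and $n\ge d$, no estimator improves on $r(d/n,M)$ uniformly over the class. A logarithm is lost at $s=1/4$ (Theorem 3.2.1).
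3. In the blind problem with $d\le n^{1-\eta}$, and with $s$ and $L$ known, the rate $r(d/n,n)$ is attained without logarithms (Theorem 4.2.1 and Corollary 4.2.2).

Table 1.1: Rates for fixed $d$, ignoring logarithms

| Regularity | $F$ known | $F$ unknown |
|---|---|---|
| $1/4\le s<1$ | $n^{-1/(2s)}$ | $n^{-3/(2+4s)}$ |
| $0<s\le1/4$ | $n^{-1/(2s)}$ | $n^{-2/(1+4s)}$ |
| $-1/2<s<0$ | any power of $1/n$ | $n^{-2/(1+2s)}$ |

The change at $s=1/4$ recalls the estimation of quadratic functionals (Bickel & Ritov, 1988). The scale $n^{-2/(1+4s)}$ is the critical resolution in nonparametric testing (Ingster, 1987), whose random-sign construction we adapt. The exponent $3/4$ at $s=1/2$ also arises for the lag between noisy Brownian paths (Koike, 2017).

The proofs describe $r$ through three functions on $(0,1]$:
$$S_M(w)=w^{2s_+}\min(1,Mw^{1+2s}),\qquad w(\sigma)=\begin{cases}\sigma,&s\le1/4,\\ \sigma\vee M^{-1/(1+2s)},&s>1/4,\end{cases}$$
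$$\mathcal I(\sigma)=\frac{\sigma^2}{w(\sigma)^2}\,S_M(w(\sigma)).$$
Here $\mathcal I(\sigma)$ plays the role of the information in one observation about crosstalk of size $\sigma$. It is nondecreasing. With $\gamma=2s$ for $s>0$ and $\gamma=D$ for $s<0$, direct inspection gives
$$\mathcal I(r(\varepsilon,M))=\varepsilon,\qquad \mathcal I(\lambda\sigma)\ge\min\{1,\lambda^\gamma\mathcal I(\sigma)\}\quad(1\le\lambda\le1/\sigma).\tag{3}$$

### Organization of this paper

Chapter 2 constructs the confidence region and bounds its size. Chapter 3 proves the lower bounds. Chapter 4 presents the fixed-point estimator, and Chapter 5 discusses limitations. The published results that we use are stated in Appendix A.

# Chapter 2. Analysis of a Distance with Learned Weights

In this chapter we define the distance and prove coverage. We then bound the size of the region in two steps, first on the root-$n$ scale and then below it.

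Throughout, $K$ is the density of a sum of six independent uniform variables on $[-1/2,1/2]$. It is an even $C^4$ spline of degree five with seven knots. Its Fourier transform is $\hat K(\omega)=\{\sin(\omega/2)/(\omega/2)\}^6\ge0$.

## 2.1 Confidence Region for the Unmixing Matrix

Group the observations into $\lfloor n/2\rfloor$ disjoint pairs. Let $P_n$ be the empirical law of the pairs, and $P$ the law of a generic pair $(\mathbf Y,\mathbf Y')$.

A *split* of an invertible matrix $\mathbf B$ is a pair $(\mathbf a,\mathbf c)$. Here $\mathbf a$ is a linear combination of the rows indexed by a set $\Lambda$, and $\mathbf c$ is a linear combination of the remaining rows. Write
$$\xi=\mathbf a^\top\mathbf Y,\qquad\zeta=\mathbf c^\top\mathbf Y,\qquad\zeta'=\mathbf c^\top\mathbf Y'.$$
We compare two kinds of events $E$ with their images $E^\dagger$ under the exchange of $\zeta$ and $\zeta'$.

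- For half-lines $H_1,H_2$, take $E=\{\xi\in H_1,\zeta\in H_2\}$ and $E^\dagger=\{\xi\in H_1,\zeta'\in H_2\}$.
- For $\mathbf b\in\mathbb R^d$, put $\Psi(x)=\sum_{l\le M}K(x-\mathbf b^\top\mathbf Y_l^*)$ and $g=\Psi(\xi+\zeta)-\Psi(\xi+\zeta')$. For $\lambda\ge0$, take $E=\{g>\lambda\}$ and $E^\dagger=\{g<-\lambda\}$.

Taking the supremum over all splits and all these events, define
$$\rho_n(\mathbf B)=\sup\left|\sqrt{P_n(E)}-\sqrt{P_n(E^\dagger)}\right|.$$
Let $\rho(\mathbf B)$ be the same expression with $P$ in place of $P_n$ and the training sample held fixed. Square roots of probabilities are compared in a similar way by Compton and Valiant (2025). Our confidence region is
$$\mathfrak B=\{\mathbf B\text{ invertible}:\rho_n(\mathbf B)\le\delta_n\},\qquad\delta_n=C_0\sqrt{\frac{d\log M+\log(1/\alpha)}{n}},$$
where $C_0$ is an absolute constant. The estimator is any minimizer of $\rho_n$. One exists because $\rho_n$ takes finitely many values.

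**Theorem 2.1.1.** *For arbitrary source laws, the following hold together with probability at least $1-\alpha$. The region $\mathfrak B$ contains every invertible $\mathbf B$ for which $\mathbf{BY}$ has independent coordinates. It contains every minimizer of $\rho_n$. All its members satisfy $\rho(\mathbf B)\le2\delta_n$.*

*Proof.* Condition on the training sample, and let $\mathbf a,\mathbf c$ range over all of $\mathbb R^d$. We count the subsets that our events cut out of at most $n$ given pairs.

The positions of the arguments of $K$ relative to its knots are determined by the signs of $O(nM)$ affine functions of $(\mathbf a,\mathbf c,\mathbf b)$. Given these signs, membership in an event of the second kind is determined by $O(n)$ polynomials of degree at most five in $3d+1$ variables. Events of the first kind involve only $O(n)$ affine functions. By Result A.2, the number of subsets is at most $M^{O(d)}$.

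Result A.1 now gives $|\sqrt{P_n(E)}-\sqrt{P(E)}|\le\delta_n/2$ for all these events and their images, with probability at least $1-\alpha$. Hence $|\rho_n-\rho|\le\delta_n$ everywhere. If $\mathbf{BY}$ has independent coordinates, exchanging $\zeta$ and $\zeta'$ preserves the law of $(\xi,\zeta,\zeta')$, so $\rho(\mathbf B)=0$. The three assertions follow. ■

## 2.2 A Root-$n$ Bound

We first localize the problem by a cumulant argument in the spirit of Comon (1994). The bound on $q$ below matters because it shows that leakage of $U$ into the other outputs is a second-order effect.

**Lemma 2.2.1.** *Assume (A1) and (A2), and let $\rho(\mathbf B)\le\delta\le c$. Then $\mathbf B$ has a split of the form*
$$\xi=(1-q)U+V,\qquad\zeta=qU-V,$$
*where $V$ is a linear combination of the other sources. Its standard deviation $\sigma$ satisfies*
$$\sigma\le C\delta,\qquad|q|\le C\delta\sigma,\qquad\ell(\mathbf B)\le C\sigma.$$

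*Proof.* First, some cumulant of $U$ of order $m\in[3,C]$ satisfies $|\mathrm{cum}_m(U)|\ge c$. Otherwise, by the uniform tail bound in (1), a sequence in $\mathcal F_s(L)$ would converge with all moments to a possibly degenerate Gaussian law. Dominated convergence would carry (2) to the limit. But for such a law, $\mathcal E(R)$ is either bounded or of order $R^3$.

Let $\mathbf G=\mathbf{BA}$. For a set $\Lambda$, put
$$\xi=\sum_{i\in\Lambda}(\mathbf G^{-1})_{1i}(\mathbf{BY})_i,\qquad\zeta=U-\xi.$$
This is a split. It has the form $\xi=pU+V$, $\zeta=qU-V$, where $q=1-p$, $p=\sum_{i\in\Lambda}p_i$ and $p_i=(\mathbf G^{-1})_{1i}G_{i1}$. Let $\sigma_\xi,\sigma_\zeta$ be the standard deviations of the two forms. The standardized forms are uniformly sub-Gaussian.

The events of the first kind give
$$|P(\xi\in H_1,\zeta\in H_2)-P(\xi\in H_1)P(\zeta\in H_2)|\le2\delta\min\{P(\xi\in H_1),P(\zeta\in H_2)\}^{1/2}.$$
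Choose the half-lines to be tails. For the standardized forms, the joint distribution function then differs from the product of the marginals by at most $C\delta e^{-c(x^2+y^2)}$. By Hoeffding's covariance identity, their mixed moments up to order $m$ factorize up to $C\delta$. Consequently, the mixed cumulants satisfy
$$|\mathrm{cum}_{a,b}(\xi,\zeta)|\le C\delta\,\sigma_\xi^a\sigma_\zeta^b\qquad(a,b\ge1,\ a+b\le m).\tag{4}$$
This is trivial if either form is zero. The case $a=b=1$, together with $\xi+\zeta=U$, gives $\sigma_\xi,\sigma_\zeta\le C$.

Consider the joint cumulant of $m-2$ copies of $\xi$, one of $\zeta$ and one of $U$. By independence of $U$ and $V$, it equals $p^{m-2}q\,\mathrm{cum}_m(U)$. Since $U=\xi+\zeta$, it also equals $\mathrm{cum}_{m-1,1}+\mathrm{cum}_{m-2,2}$. Therefore
$$|p|^{m-2}|q|\le C\delta\sigma_\zeta.\tag{5}$$
For small $\delta$, every subset sum of the $p_i$ thus lies within $1/4$ of $\{0,1\}$. If all $|p_i|\le1/4$, the partial sums would enter $(1/4,3/4)$ on their way from $0$ to $1$. Hence $|p_i-1|\le1/4$ for some $i$.

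Take $\Lambda=\{i\}$. Then $\ell(\mathbf B)\le C\sigma$, and (5) gives $|q|\le C\delta\sigma_\zeta$. Since $\sigma_\zeta^2=q^2\mathrm{Var}(U)+\sigma^2$, we get $\sigma_\zeta\le2\sigma$, and so $|q|\le C\delta\sigma$. Finally, $\mathrm{Cov}(\xi,\zeta)=pq\,\mathrm{Var}(U)-\sigma^2$, so (4) yields $\sigma^2\le C\delta\sigma$. ■

## 2.3 Properties of the Learned Weights

Let $0<w\le1$ and let $\nu$ be any probability law. Given IID variables $U_1^*,\dots,U_M^*$ with law $F*\nu$, put
$$K_w=w^{-1}K(\cdot/w),\qquad\psi(x)=\frac1M\sum_lK_w(x-U_l^*),\qquad\Theta(u)=\int\psi(x+u)\,F(dx).$$
We abbreviate
$$\kappa=w^{2s-2},\qquad S=S_M(w),\qquad\|H\|_w^2=w^{D-1}\big(\|H\|_2^2+w^2\|H'\|_2^2\big).$$

**Lemma 2.3.1.** *Assume (A1).*

(i) *For every $C^1$ function $H$, every $a\in[1/2,2]$ and every $b\in\mathbb R$,*
$$\mathbb E\{(1+U^2)H(aU+b)^2\}\le C\|H\|_w^2.$$

(ii) *We have $\mathbb E\|\psi'\|_w^2\le C\kappa^2w^2/S$ and $\mathbb E\|\psi''\|_w^2\le C\kappa^2/S$.*

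(iii) *For every $u$,*
$$\mathbb E\Theta(u)=\frac1{2\pi}\int\hat K(w\omega)|\varphi(\omega)|^2\,\overline{\hat\nu(\omega)}\,e^{i\omega u}\,d\omega.$$
*For $j=2,3$,*
$$|\mathbb E\Theta^{(j)}(u)|\le C\kappa w^{2-j},\qquad\mathrm{Var}\,\Theta^{(j)}(u)\le\frac{C\kappa^2w^{4-2j}}{MS}.$$

*Proof.* On an interval of length $w$, we have $\sup H^2\le2w^{-1}\int H^2+2w\int H'^2$. By (1), the law of $aU+b$ weighted by $1+U^2$ gives such an interval mass at most $Cw^D$. Summing over a partition of the line proves (i).

Decompose the frequencies above $1/w$ into dyadic shells. The upper bound in (2) and the estimate $\hat K(\omega)\le C\min(1,\omega^{-6})$ give
$$\int|\omega|^j\hat K(w\omega)|\varphi|^2\le Cw^{2s-j}\quad(j=2,3),\qquad\|(K_w*F)^{(j)}\|_2^2\le Cw^{2s-2j}\quad(1\le j\le4).\tag{6}$$
Convolution with $\nu$ does not increase $L^2$ norms. Adding the variance, we obtain
$$\mathbb E\|\psi^{(j)}\|_2^2\le Cw^{2s-2j}\{1+(Mw^{1+2s})^{-1}\}\qquad(j=1,2,3).$$
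Since $1+2s-D=2s_+$, this is (ii).

Fourier inversion gives the formula in (iii), and (6) bounds its derivatives. Finally, $\Theta^{(j)}(u)$ is the average of the variables $\pm(K_w*F)^{(j)}(U_l^*-u)$. By (i) and (6), its variance is at most $Cw^{D-1+2s-2j}/M$. This implies the stated bound because $S\le w^{2s_+}$. ■

## 2.4 Size of the Confidence Region

**Theorem 2.4.1.** *Assume (A1), (A2) and $n\ge Cd\log^3M$. With probability at least $1-2\alpha$, the conclusions of Theorem 2.1.1 hold and*
$$\sup_{\mathbf B\in\mathfrak B}\ell(\mathbf B)\le C\,r\Big(\frac{d\log^3M}{n},M\Big).$$

*Proof.* Put $\delta=2\delta_n$ and $\varepsilon=C_2d\log^3M/n$, where $C_2$ is a large constant chosen last. By the assumption on $n$, we may take $\varepsilon\le1$. Let $\sigma_j=2^jr(\varepsilon,M)$ for $j\ge0$.

Only the levels $j\ge1$ with $\sigma_j\le C\delta$ will be needed. There are at most $C\log M$ of them, since $\sigma_0\ge M^{-C}$. At level $j$, use the bandwidth $w=C_1w(\sigma_j)\le1$, where $C_1$ is a large constant. By (3),
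$$(\sigma_j/w)^2S\ge\varepsilon/C_1^2.\tag{7}$$

*The training sample.* Form $\psi$ from the projection of the training sample that has law $F$, so that $\nu$ is the point mass at zero. Lemma 2.3.1 and Markov's inequality show that, with probability at least $1-\alpha$, the following hold at all levels:
$$\|\psi'\|_w\le\Gamma:=C\kappa w\sqrt{\frac{\log M}{S}},\tag{8}$$
$$\int\frac{\sigma_j\,|\Theta''(u)-\mathbb E\Theta''(u)|}{(1+|u|/\sigma_j)^3}\,du\le\frac{C\kappa\sigma_j^2\log M}{\sqrt{MS}}.\tag{9}$$
These bounds do not involve $\mathbf B$. Fix a training sample that satisfies them, and work on the event of Theorem 2.1.1.

Take any $\mathbf B\in\mathfrak B$ and its split from Lemma 2.2.1. Suppose that $\sigma>\sigma_0$, and choose $j\ge1$ with $\sigma_j/2<\sigma\le\sigma_j$. Let $U',V'$ be the copies of $U,V$ that belong to $\mathbf Y'$, and put
$$T=V-V',\qquad Z=T+q(U'-U).$$
Then $\xi+\zeta=U$ and $\xi+\zeta'=U+Z$. After dividing the split and the training projection by $w$, the events of the second kind apply to
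$$g=\psi(U)-\psi(U+Z).$$
We bound the mean $Pg$ from both sides.

*Lower bound.* The main term of $Pg$ is $\Theta(0)-\mathbb E_T\Theta(T)$. Since $\mathbb ET^2=2\sigma^2$ and $\mathbb ET^4\le C\sigma^4$, we have $\mathbb E(1-\cos\omega T)\ge\omega^2\sigma^2/2$ for $|\omega|\le1/w$, provided that $C_1$ is large. With $\Theta$ replaced by its mean, the main term is therefore
$$\frac1{2\pi}\int\hat K(w\omega)|\varphi(\omega)|^2\,\mathbb E(1-\cos\omega T)\,d\omega\ge c\sigma^2\mathcal E(1/w)\ge c\kappa\sigma^2.$$
The integrand is nonnegative at every frequency, whatever the law of $T$.

By Taylor's formula and $\mathbb ET=0$, the error in this replacement is at most
$$\int\mathbb E(|T|-|u|)_+\,|\Theta''(u)-\mathbb E\Theta''(u)|\,du.$$
The fourth moment bound gives $\mathbb E(|T|-|u|)_+\le C\sigma_j(1+|u|/\sigma_j)^{-3}$. Also, $MS\ge C_2\log^3M/C_1^2$ by (7). For large $C_2$, (9) therefore shows that the error is at most half the preceding lower bound.

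For the remaining term, integrate $\psi'$ from $U+T$ to $U+Z$. Condition on $(T,U')$ and apply the Cauchy–Schwarz inequality and Lemma 2.3.1(i). This gives
$$|P\{\psi(U+T)-\psi(U+Z)\}|\le C|q|\Gamma\le C\delta\sigma\Gamma.$$
We conclude that
$$Pg\ge c\kappa\sigma^2-C\delta\sigma\Gamma.\tag{10}$$

*Upper bound.* The same conditioning gives
$$Pg^2\le\int_0^1P\{Z^2\psi'(U+\lambda Z)^2\}\,d\lambda\le C\sigma^2\Gamma^2=:a^2.$$
Moreover, $|g|\le C/w\le aM^C$. Since $\rho(\mathbf B)\le\delta$,
$$Pg=\int_0^\infty\{P(g>\lambda)-P(g<-\lambda)\}\,d\lambda\le2\delta\int_0^{aM^C}\sqrt{P(|g|>\lambda)}\,d\lambda\le C\delta a\sqrt{\log M}.\tag{11}$$
The last step applies the Cauchy–Schwarz inequality on $[a,aM^C]$, using $\int\lambda P(|g|>\lambda)\,d\lambda\le a^2/2$.

Combining (8), (10) and (11) yields
$$(\sigma_j/w)^2S\le C\delta^2\log^2M\le Cd\log^3M/n,$$
with $C$ independent of $C_2$. For large $C_2$, this contradicts (7). Thus $\sigma\le\sigma_0$, and the theorem follows from $\ell(\mathbf B)\le C\sigma$. ■

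# Chapter 3. Limits of Blind Separation

In this chapter we prove a lower bound for an arbitrary class of sources and apply it to $\mathcal F_s(L)$. It shows that accuracy is limited by the roughness of the Bayes predictive law of the source. That law can be much smoother than the source law itself.

## 3.1 General Case

Let $\Pi$ be a prior on a class $\mathcal F$ of laws. Draw $F$ from $\Pi$, and then draw $U_0,\dots,U_N$ independently from $F$, where $N=n+M-1$. With $I$ denoting mutual information, define
$$\mathcal J(t)=\sup_v I(v;\,U_0+v\mid U_1,\dots,U_N).$$
The supremum is over symmetric variables $v$ that are independent of everything else and satisfy $\mathbb Ev^2\le t^2$.

**Theorem 3.1.1.** *Let the other sources have known symmetric laws with variances at most one, and let $M$ clean draws from $F$ be available. Suppose that*
$$n\mathcal J(t)\le(d-1)/24.$$
*Then for every estimator $\hat{\mathbf B}$, there are $F\in\mathcal F$ and an invertible $\mathbf A$ such that $\mathbb P\{\ell(\hat{\mathbf B})\ge2^{-33}t\}\ge4/5$.*

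*Proof.* Put $p=d-1$ and $\mathbf W=(X_2,\dots,X_d)$. We use the mixtures $\mathbf Y=(U+\theta^\top\mathbf W,\mathbf W)$ with
$$\theta=\frac t{\sqrt p}\sum_{k=1}^{16}4^{-k}\epsilon^{(k)},$$
where the $\epsilon^{(k)}$ are independent and uniform on $\{-1,1\}^p$. We apply twice a standard consequence of the chain rule: for independent $Z_1,\dots,Z_m$ and any $O$,
$$I(Z_1,\dots,Z_m;O)\le\sum_iI(Z_i;O\mid Z_j,\ j\ne i).\tag{12}$$

Fix $k$, condition on the other sign vectors, and subtract their known contribution. What remains of the data is $(\mathbf W_l)_{l\le n}$ together with
$$O=\big((U_l+v_l)_{l\le n},\ \text{training sample}\big),\qquad v_l=4^{-k}tp^{-1/2}\,\epsilon^{(k)\top}\mathbf W_l.$$
Because the other sources are symmetric, the $v_l$ are IID and symmetric, with variance at most $t^2$. Hence
$$I\big(\epsilon^{(k)};O,(\mathbf W_l)\big)\le I\big(\epsilon^{(k)},(\mathbf W_l);O\big)=I(v_1,\dots,v_n;O)\le n\mathcal J(t).$$
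The last step is (12): once the other $v_j$ are given, the other observations of the source are clean. Applying (12) to the sixteen sign vectors gives $I(\theta;\text{data})\le16n\mathcal J(t)\le p\log2$.

A row $(b_1,\dots,b_d)$ has crosstalk $\|\theta-z\|$, where $z=-(b_2,\dots,b_d)/b_1$. Each coordinate of $\theta$ takes $2^{16}$ equally likely values, spaced at least $2\cdot4^{-16}t/\sqrt p$ apart. If $\|\theta-z\|<2^{-33}t$, then at least $3p/4$ coordinates of $\theta$ take the value nearest to the corresponding coordinate of $z$. For fixed $z$, this has probability at most $2^p2^{-12p}$.

A fixed matrix has $d\le2^p$ rows, so it succeeds with probability at most $2^{-10p}$. By Result A.3, the average success probability of the estimator is at most $(p+1)/(10p)\le1/5$. ■

## 3.2 Rough and Fractal Sources

**Theorem 3.2.1.** *Let $L\ge L_0(s)$ and $M\ge n\ge d$. For every estimator, even one given $M$ clean draws from $F$, there is a model satisfying (A1) and (A2) in which*
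$$\mathbb P\{\ell(\hat{\mathbf B})\ge c\,r(d/n,M)\}\ge4/5.$$
*For $s=1/4$, replace $d/n$ by $d/(n\log M)$. For every $s>0$, the bound with $c(d/n)^{1/(2s)}$ holds even if $F$ is known.*

*Proof.* Take the other sources to be random signs. In both constructions below, the tails are uniformly sub-Gaussian, so $\mathcal E(1)\ge c$. It therefore suffices to check (2) for large $R$.

**Case 1: $s>0$.** Let $\chi_{jl}$ be the wavelets of Result A.4 that are supported in $[0,1]$. For $j\ge j_0$, their number is of order $2^j$. With $\phi$ the standard normal density and $\epsilon_{jl}$ independent random signs, put
$$f=\phi+h,\qquad h=c_1\sum_{j\ge j_0}\sum_l\epsilon_{jl}\,2^{-j(s+1/2)}\chi_{jl}.$$
For small $c_1$, we have $|h|\le\phi/2$. Thus $f$ is a density that satisfies (1).

Result A.4 gives $\|f(\cdot+u)-f\|_2^2\le C|u|^{2s}$. Taking $u=1/R$ proves the upper bound in (2). The same bound for $h$, summed over dyadic shells, gives $\int_{|\omega|>R}|\hat h|^2\le CR^{-2s}$. The second inequality of Result A.4 then yields
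$$c\,2^{-2js}\le4^{-j}\int_{-R}^R\omega^2|\hat h|^2+CR^{-2s}.$$
Take $R$ to be a large multiple of $2^j$. Since the contribution of $\phi$ to $\mathcal E$ is bounded, the lower bound in (2) follows.

The predictive density of $U_0$ is $\bar f=\phi+\bar h$, where $\bar h$ is obtained by replacing each sign by its posterior mean $\bar\epsilon_{jl}$. Revealing all the other signs can only increase $\mathbb E\bar\epsilon_{jl}^2$. Let $p_\pm$ be the two remaining joint densities of $U_1,\dots,U_N$. The conditional second moment of the posterior mean is then
$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le CN2^{-j(1+2s)}.$$
Also $|\bar\epsilon_{jl}|\le1$. The level-$j$ coefficients of $\bar h$ therefore have an expected sum of squares of at most $CS_M(2^{-j})$.

Next, for every real $v$,
$$\mathrm{KL}\big(\bar f(\cdot-v)\,\|\,\bar f\big)\le Cv^2+C\|\bar h(\cdot-v)-\bar h\|_2^2.$$
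For $|v|\le1$, bound the left side by the chi-squared divergence and use $\bar f\ge\phi/2$. For $|v|>1$, use $\phi/2\le\bar f\le3\phi/2$ directly. The conditional mutual information is at most the average of this divergence. By Result A.4, for $t\le1$,
$$\mathcal J(t)\le Ct^2+C\sum_j\min(1,4^jt^2)\,S_M(2^{-j}).$$

If $s\ne1/4$, the summands decay geometrically on both sides of the scale $2^{-j}\asymp w(t)$. Since $t^2\le\mathcal I(t)$, we obtain $\mathcal J(t)\le C\mathcal I(t)$. If $s=1/4$, the summands are constant between the scales $t$ and $M^{-2/3}$, which costs a factor of at most $C\log(e/t)$.

For $c\le1$, we have $\mathcal I(ct)\le c^{2s}\mathcal I(t)$. Theorem 3.1.1 and (3) now give the assertion. For known $F$, fix the signs. The same calculation gives $\mathcal J(t)\le Ct^{2s}$.

**Case 2: $s<0$.** Put $\beta=2^{-1/D}<1/2$. Attach an independent uniform variable $J_a\in[-1,1]$ to each finite word $a$ of signs. Given these variables, let $F$ be the law of
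$$U=\sum_{j\ge1}\beta^j\big(\epsilon_j+c_1J_{\epsilon_1\dots\epsilon_j}\big),$$
where the $\epsilon_j$ are independent random signs.

For small $c_1$, two sign sequences that first differ at position $j$ give points at distance comparable to $\beta^j$. Hence $F$ has bounded support, and $F([x-w,x+w])\asymp w^D$ for $x$ in the support and $w\le1$. This proves (1), and it also gives
$$\int\hat K(w\omega)|\varphi|^2=2\pi\,\mathbb EK_w(U-U')\asymp w^{D-1}.$$
In particular, $\int_{-R}^R|\varphi|^2\le CR^{1-D}$. For a large constant $C_3$, the frequencies below $1/(C_3w)$ and above $C_3/w$ therefore contribute at most half of the last display. Both bounds in (2) follow, because $3-D=2-2s$.

Let $\tau$ be the length of the shortest prefix of the sign sequence of $U_0$ that is shared by none of $U_1,\dots,U_N$. Then $\mathbb P(\tau=j)\le2N\beta^{jD}$. Reveal all the sign sequences, and all the $J_a$ except the one attached to this prefix. This information is independent of $v$, so revealing it cannot decrease the conditional mutual information. Given it, $U_0$ is uniform on an interval of length $2c_1\beta^\tau$.

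We claim that if $Q$ is uniform on $[0,1]$ and $\mathbb Ev^2\le a^2$, then $I(v;Q+v)\le C\log(1+a)$. This information equals $\int g\log(1/g)$, where $g\le1$ is the density of $Q+v$. For $a\ge1$, the claim follows from the Gaussian maximum entropy bound. For $a\le1$, Chebyshev's inequality gives
$$\min\{g(x),1-g(x)\}\le\min\{1,\,a^2/\mathrm{dist}(x,\{0,1\})^2\}.$$
Since $g\log(1/g)\le C\min(g,1-g)^{2/3}$, the integral is at most $Ca$.

It follows, because $0<D<1$, that
$$\mathcal J(t)\le CM\sum_j\beta^{jD}\log(1+t\beta^{-j})\le CMt^D.$$
Theorem 3.1.1 applies with $t=c\{d/(nM)\}^{1/D}$. ■

# Chapter 4. A Fixed-Point Estimator for the Unmixing Matrix

In this chapter we treat the blind problem and remove the logarithms. We use the FastICA update of Hyvärinen (1999), with a nonlinearity learned by kernel smoothing as in Stone (1975). The bandwidth is reduced as the crosstalk decreases.

## 4.1 Update Rule

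**Algorithm 1: One refinement step**

**Require:** A row $\mathbf b$, a bandwidth $w$, and two fresh batches of $N$ observations.

1. On the first batch, form $\psi(x)=N^{-1}\sum_lK_w(x-\mathbf b^\top\mathbf Y_l)$.
2. On the second batch, compute the sample covariance matrix $\hat\Sigma$ and
$$\hat{\mathbf h}=N^{-1}\sum_l(\mathbf Y_l-\bar{\mathbf Y})\,\psi'(\mathbf b^\top\mathbf Y_l),\qquad\hat\kappa=N^{-1}\sum_l\psi''(\mathbf b^\top\mathbf Y_l).$$
3. **Return** $\mathbf b^+=\mathbf b-\hat\Sigma^{-1}\hat{\mathbf h}/\hat\kappa$, rescaled so that $\mathbf b^{+\top}\hat\Sigma\mathbf b^+=1$.

In the analysis, we standardize the sources to mean zero and variance one. This changes $L$ and the crosstalk only by bounded factors.

**Lemma 4.1.1.** *Assume (A1) and (A2). Let $\mathbf b$ have crosstalk at most $\sigma$, with $\mathrm{Var}(\mathbf b^\top\mathbf Y)\in[1/2,2]$. Let $w\le1$, $S=S_N(w)$ and $\lambda\ge1$ satisfy*
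$$\lambda^2\Big(\frac\sigma w+\sqrt{\frac d{NS}}+\frac w{\sqrt S}\Big)\le c.\tag{13}$$
*With probability at least $1-C/\lambda$, we have $\mathrm{Var}(\mathbf b^{+\top}\mathbf Y)\in[1/2,2]$, and $\mathbf b^+$ has crosstalk at most*
$$C\lambda^2\Big(\frac{\sigma^2}w+w\sqrt{\frac d{NS}}\Big).\tag{14}$$

*Proof.* The update is equivariant, so take $\mathbf A=\mathbf I$. Dividing $\mathbf b$ by its first entry changes the bandwidth only by a bounded factor. We may thus suppose that $\mathbf b=(1,\theta)$, with $\|\theta\|\le\sigma$, and write $\mathbf b^\top\mathbf Y=U+V$. We apply Lemma 2.3.1 with $M=N$ and $\nu$ the law of $V$.

Given the first batch, let $\mathbf h=(h_1,\mathbf h_-)$ and $\kappa_1$ be the expectations of $\mathbf X\psi'(U+V)$ and $\psi''(U+V)$. Since $|\hat\nu(\omega)|^2\ge1-\omega^2\sigma^2$, part (iii) of the lemma and (2) give
$$-\mathbb E\kappa_1=\frac1{2\pi}\int\omega^2\hat K(w\omega)|\varphi\hat\nu|^2\asymp\kappa.$$
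The lemma and Result A.5 also give
$$\mathbb E|\kappa_1-\mathbb E\kappa_1|+\mathbb E|\hat\kappa-\kappa_1|\le\frac{C\kappa}{\sqrt{NS}},\qquad\mathbb E|h_1|\le\frac{C\kappa w}{\sqrt S},$$
$$\mathbb E\|\hat{\mathbf h}-\mathbf h\|\le C\kappa w\sqrt{\frac d{NS}},\qquad\mathbb E\|\hat\Sigma-\mathbf I\|\le C\sqrt{\frac dN}.$$
For the third bound, part (i) shows that $X_j^2\psi'(U+V)^2$ has conditional mean at most $C\|\psi'\|_w^2$ for each $j$. The centering contributes a term of the same order, by the Cauchy–Schwarz inequality.

Now $\mathbf h_-$ is the conditional mean of $(X_2,\dots,X_d)\Theta'(V)$, and $\kappa_1$ is that of $\Theta''(V)$. Bessel's inequality gives
$$\|\mathbf h_--\kappa_1\theta\|\le\|\Theta'(V)-\Theta'(0)-V\Theta''(0)\|_{L^2(\nu)}+\sigma\|\Theta''(V)-\Theta''(0)\|_{L^2(\nu)}.$$
We have $\sup_u\mathbb E\Theta'''(u)^2\le C\kappa^2/w^2$ and $\mathbb EV^4\le C\sigma^4$. By Taylor's formula, the right side therefore has expectation at most $C\kappa\sigma^2/w$.

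By Markov's inequality, all these quantities obey their bounds, multiplied by $\lambda$, with probability at least $1-C/\lambda$. On that event, (13) gives
$$|\hat\kappa|\asymp\kappa,\qquad\|\hat\Sigma-\mathbf I\|\le1/2,\qquad\|\hat{\mathbf h}\|\le C\lambda\kappa w/\sqrt S.$$
Before rescaling, $\mathbf b^+$ consequently differs from $(1-h_1/\hat\kappa,0,\dots,0)$ by a vector whose norm is bounded by (14). By (13), its first entry is at least $1/2$. This proves the crosstalk bound. The variance bound follows from $\|\hat\Sigma-\mathbf I\|\le1/2$. ■

## 4.2 Convergence

**Theorem 4.2.1.** *Assume (A1) and (A2), with $s$ and $L$ known. Fix $\eta\in(0,1)$, and let $d\le n^{1-\eta}$ and $n\ge C$. Suppose that a starting row $\mathbf b$, independent of the data, has crosstalk at most $n^{-\eta/3}$ and $\mathrm{Var}(\mathbf b^\top\mathbf Y)\in[1/2,2]$. Then $O(\log n)$ steps of Algorithm 1, using at most $n$ observations in total, give crosstalk at most $Cr(d/n,n)$ with probability at least $1-\alpha$. The number of arithmetic operations is polynomial in $n$ and $d$.*

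*Proof.* Use the functions $w(\cdot)$ and $\mathcal I$ with $M=n$. Number the steps backwards, and put
$$\sigma_i=2^iC_2\,r(d/n,n),\qquad N_i=\lfloor n/(4i^2)\rfloor,\qquad\lambda_i=Ci^2/\alpha,\qquad w_i=C_1\lambda_i^2w(\sigma_i).$$
Start at the smallest $i\ge0$ with $\sigma_i\ge n^{-\eta/4}$. This index is $O(\log n)$. We show that step $i\ge1$ reduces the crosstalk bound from $\sigma_i$ to $\sigma_{i-1}$.

For large $C_1$, the first term of (14) is at most $\sigma_i/4$. For the second term, note that
$$S_{N_i}(w_i)\ge\frac{N_i}n\,\frac{w(\sigma_i)^2}{\sigma_i^2}\,\mathcal I(\sigma_i).$$
By (3), that term is at most
$$CC_1\lambda_i^4i^2\sigma_i\max\{n^{-\eta/2},(2^iC_2)^{-\gamma/2}\}.$$
This is at most $\sigma_i/4$ at every step, once $C_2$ and $n$ are large.

These two bounds also control the first two terms of (13). For the third, observe that $w_i\le n^{-c}$ and
$$\frac{w_i^2}{S_{N_i}(w_i)}\le\frac n{N_i}\,w_i^{2-2s_+}+\frac1{N_i}\le n^{-c},$$
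whereas $\lambda_i=O(\log^2n)$. Finally, $\sum_i2N_i\le n$, and the failure probabilities sum to at most $\alpha$. ■

We can now compare the blind statistician with the oracle. Call the *minimax error* the infimum of the bounds on $\ell(\hat{\mathbf B})$ that some estimator guarantees, with probability at least $3/4$, under (A1) and (A2).

**Corollary 4.2.2.** *Let $L\ge L_0(s)$, $d\le n^{1-\eta}$ and $n\ge C$.*

(i) *If $F$ is unknown, the minimax error is of order $r(d/n,n)$. This holds up to constants for $s\ne1/4$, and up to a logarithmic factor for $s=1/4$.*

(ii) *If $s>0$ and $F$ is known, the minimax error is $(d/n)^{1/(2s)}$ up to logarithmic factors. The two rate expressions coincide exactly when $d\ge n^{1/(1+2s)}$.*

(iii) *If $s<0$ and $F$ is known, the minimax error is $O(n^{-k})$ for every fixed $k$.*

*Proof.* The lower bounds are Theorem 3.2.1. For the upper bound in (i), divide the data into three parts. Apply Theorem 2.4.1 to the first two, and normalize the resulting rows by their sample variances, which is justified by Result A.5. Since $r(\varepsilon,M)\le\sqrt\varepsilon$, one row is a valid starting row. Refine every row on the third part.

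For (ii) and (iii), simulate a training sample whose size is a sufficiently large power of $n$, and apply Theorem 2.4.1. The threshold for $d$ follows by comparing the two terms in the definition of $r$. ■

# Chapter 5. Future Research

## 5.1 Limitations and Directions for Future Work

Our results concern noiseless square mixtures with sub-Gaussian tails. They do not cover sensor noise or rounding, both of which obscure fine structure.

The rates are worst-case rates over $\mathcal F_s(L)$. Particular members of the class, such as a uniform law, can be easier to separate. Logarithmic gaps remain at $s=1/4$, for general training sizes $M$, and for the size of the confidence region.

We do not give an algorithm for minimizing $\rho_n$ in time polynomial in $d$. Algorithm 1 is efficient, but it needs a warm start, and its schedule uses $s$ and $L$.

## 5.2 Conclusion

Roughness allows separation faster than the root-$n$ rate even when nothing is known about its form. A blind method, however, can use only the part of that roughness which the sample reveals. On the classes $\mathcal F_s(L)$, a distance with learned weights recovers this part up to logarithms, while its confidence region remains valid for all sources.

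# Appendix A. Supplemental Results

**Result A.1** (relative deviations; Boucheron, Bousquet, & Lugosi, 2005, Theorem 5.1). Suppose that a class of events cuts out at most $\mathcal N$ subsets of any $2m$ points. Let $P_m$ be the empirical law of $m$ IID draws from $P$. With probability at least $1-\alpha$, every event in the class satisfies
$$|\sqrt{P_m(E)}-\sqrt{P(E)}|\le2\sqrt{\log(8\mathcal N/\alpha)/m}.$$

**Result A.2** (sign patterns; Matoušek, 2002, Theorem 6.2.1). For $m\ge p\ge2$, any $m$ polynomials of degree at most $k$ in $p$ real variables have at most $(50km/p)^p$ sign patterns.

**Result A.3** (Fano's inequality). If an event has probability at most $q<1$ under the product of the laws of $Z$ and $O$, then its probability under their joint law is at most $\{I(Z;O)+\log2\}/\log(1/q)$.

**Result A.4** (wavelets; Meyer, 1992). There is a compactly supported $C^2$ function $\chi$ with integral zero such that the functions $\chi_{jl}=2^{j/2}\chi(2^j\cdot-l)$ are orthonormal. For $h=\sum_{j,l}c_{jl}\chi_{jl}\in L^2$,
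$$\|h(\cdot+u)-h\|_2^2\le C\sum_j\min(1,4^ju^2)\sum_lc_{jl}^2,\qquad\sum_lc_{jl}^2\le C\int\min(1,4^{-j}\omega^2)|\hat h|^2.$$
Both inequalities follow from the wavelet characterizations of $L^2$ and $H^1$, after separating low and high frequencies.

**Result A.5** (sample covariance; Vershynin, 2018, Theorem 4.7.1). For $N\ge d$ IID isotropic sub-Gaussian vectors in $\mathbb R^d$, we have $\mathbb E\|\hat\Sigma-\mathbf I\|\le C\sqrt{d/N}$. The constant depends only on the sub-Gaussian norm.
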